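\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\K}{\mathcal{K}}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\lr}{\underline{\rho}_x}
\newcommand{\lw}{\underline{\gamma}_w}
\newcommand{\lv}{\underline{\gamma}_v}

\begin{document}
\title{A Short Proof of the Robust Stability of Moving Horizon Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Moving horizon estimation (MHE) recovers the state of a nonlinear system by fitting a trajectory to a window of recent measurements. Hu proved in 2017 that, for an incrementally input/output-to-state stable system and a general class of cost functions, MHE is robustly globally asymptotically stable once its horizon satisfies a contraction condition, and that it converges when the disturbances tend to zero. This note gives a short, self-contained proof of the whole theorem. First, the true and the estimated trajectories are placed in one sublevel set of the cost, which bounds the error over a window. Second, the stability inequality is proved directly by an induction whose hypothesis also keeps the error in the range where contraction is available. Convergence follows by taking an upper limit. No assumption is added, and the disturbance gains are smaller than the original ones. An example shows that the theorem covers cases to which the later stability implications from full information estimation do not apply.
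\end{abstract}

\section{Introduction}

An optimization-based state estimator selects the cheapest system trajectory that explains the measurements and reports its end point. Full information estimation (FIE) fits the entire record. Moving horizon estimation (MHE) fits a window of fixed length and summarizes the older data by a prior estimate. Rawlings and Ji \cite{RJ} asked when these estimators are robustly globally asymptotically stable (RGAS) under bounded disturbances, given that the system is incrementally input/output-to-state stable (i-IOSS) \cite{SW}.

For FIE, answers were given in \cite{HXY,Ji}. For MHE, M\"uller \cite{Mu} proved stability and convergence for particular classes of systems and costs, and Hu \cite[Theorem 2]{Hu} did so for general costs, requiring a contraction only on a bounded range of errors. Hu's proof has three parts. It imports the FIE theorem of \cite{HXY}, passes from FIE to MHE by expanding the error along a chain of windows, and obtains convergence by restarting this expansion at a late time.

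Allan and Rawlings \cite{AR} later streamlined and extended the analysis of \cite{Mu}. The shortest stability proofs for MHE that we know are those of Kn\"ufer and M\"uller \cite{KM} and Schiller \emph{et al.} \cite{Sch}. Both use a cost that dominates the terms of a time-discounted i-IOSS estimate up to a constant, and a contraction valid for errors of every size. Hu's theorem assumes neither. The general implications from FIE to MHE in \cite[Theorem 14]{KM} and \cite[Lemma 2]{Hu2} start from a time-discounted bound for FIE, which can fail under its hypotheses.

This note proves Hu's theorem at full strength from the definitions. The plan of bounding one window and then contracting is that of \cite{Mu,Hu}. Our contribution consists of two observations that remove most of the work of carrying it out. First, the lower bound on the cost applies to the true trajectory as well as to the estimated one, so a single function of the cost level controls both disturbance terms of the i-IOSS estimate. Second, the RGAS bound can be chosen so that it never exceeds the contraction range. It then serves as its own induction hypothesis, and no chain of windows has to be expanded.

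Sections II and III fix the notation and the estimators. Sections IV and V contain the complete proof. Section VI gives the example, Section VII compares the proof with earlier ones, and Section VIII concludes.

\section{Notation and Preliminaries}

We follow the notation of \cite{Hu}. The Euclidean norm is $|\cdot|$. For a sequence $\bs{x}_{a:b}=(x_a,\dots,x_b)$, we put $\|\bs{x}_{a:b}\|=\max_{a\le i\le b}|x_i|$, which is read as $0$ when $a>b$. Functions act on sequences entrywise.

\begin{defn}[Comparison functions]
The class $\K$ consists of the continuous, strictly increasing maps $\alpha:\mathbb{R}_{\ge0}\to\mathbb{R}_{\ge0}$ with $\alpha(0)=0$, and $\K_\infty$ consists of its unbounded members. We write $\beta\in\KL$ if every $\beta(\cdot,t)$ is in $\K$ and every $\beta(s,\cdot)$ is continuous and nonincreasing with limit zero.
\end{defn}

\begin{defn}[i-IOSS \cite{SW,RJ}]
The system $x_{t+1}=f(x_t,w_t)$ with output map $h$ is i-IOSS if there are $\beta\in\KL$ and $\alpha_1,\alpha_2\in\K$ such that any two trajectories $(\bs{x},\bs{w})$ and $(\bs{x}',\bs{w}')$ on an interval $[k,t]$ obey
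\begin{multline}\label{eq:ioss}
|x_t-x'_t|\le\beta(|x_k-x'_k|,t-k)\\
+\alpha_1(\|\bs{w}_{k:t-1}-\bs{w}'_{k:t-1}\|)\\
+\alpha_2(\|h(\bs{x}_{k:t})-h(\bs{x}'_{k:t})\|).
\end{multline}
\end{defn}

By time invariance, it is equivalent to require \eqref{eq:ioss} only for $k=0$.

\section{Optimization-based State Estimation}

The system under study is
\begin{equation}\label{eq:sys}
x_{t+1}=f(x_t,w_t),\qquad y_t=h(x_t)+v_t,
\end{equation}
with state $x_t$, measurement $y_t$, and unknown disturbances $w_t$ and $v_t$. A prior estimate $\bar x_0$ is given, and
\begin{equation}\label{eq:bounds}
|x_0-\bar x_0|\le M_0,\quad |w_t|\le M_w,\quad |v_t|\le M_v
\end{equation}
for all $t\ge0$. For a window $[k,t]$ of length $N=t-k$ and a prior estimate $\bar x_k$ of $x_k$, consider the problem
\begin{equation}\label{eq:opt}
\begin{aligned}
\inf\ & V_N(\chi_k-\bar x_k,\bs{\omega}_{k:t-1},\bs{\nu}_{k:t})\\
\text{s.t. }& \chi_{\tau+1}=f(\chi_\tau,\omega_\tau),\quad k\le\tau<t,\\
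& y_\tau=h(\chi_\tau)+\nu_\tau,\quad k\le\tau\le t,\\
& \chi_k\in\mathbb{B}_x^k,\ \bs{\omega}_{k:t-1}\in\mathbb{B}_w^{k:t-1},\ \bs{\nu}_{k:t}\in\mathbb{B}_v^{k:t}.
\end{aligned}
\end{equation}
As in \cite{Hu}, the sets $\mathbb{B}$ bound the actual states and disturbances, so the true trajectory is feasible. The estimate of $x_t$ is the terminal state of any minimizer. FIE takes $N=t$. MHE with a horizon $T\ge1$ takes $N=\min\{t,T\}$, and its estimate is denoted by $\hat x_t^\star$.

\begin{defn}[RGAS \cite{RJ,Hu}]
An estimate $\hat x_t$ is RGAS if there are $\tilde\beta\in\KL$ and $\tilde\alpha_w,\tilde\alpha_v\in\K$ such that, under \eqref{eq:bounds} and for all $t\ge0$,
\begin{multline*}
|x_t-\hat x_t|\le\tilde\beta(|x_0-\bar x_0|,t)\\
+\tilde\alpha_w(\|\bs{w}_{0:t-1}\|)+\tilde\alpha_v(\|\bs{v}_{0:t}\|).
\end{multline*}
\end{defn}

\section{Robust Stability of FIE}

We use two assumptions on the cost, both taken from \cite{HXY,Hu}.

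\begin{assumption}\label{A1}
There are $\lr,\rho_x\in\KL$ and $\lw,\lv,\gamma_w,\gamma_v\in\K_\infty$ such that, on every window, the cost of each feasible point of \eqref{eq:opt} satisfies
\begin{align*}
V_N&\ge\lr(|\chi_k-\bar x_k|,N)+\lw(\|\bs{\omega}\|)+\lv(\|\bs{\nu}\|),\\
V_N&\le\rho_x(|\chi_k-\bar x_k|,N)+\gamma_w(\|\bs{\omega}\|)+\gamma_v(\|\bs{\nu}\|).
\end{align*}
\end{assumption}

\begin{assumption}\label{A2}
The inverse $\lr^{-1}(\cdot,N)$ of $\lr(\cdot,N)$ is defined on $\mathbb{R}_{\ge0}$, and there are $\bar\beta_x\in\KL$ and $\bar\alpha_w,\bar\alpha_v\in\K$ such that, for all $s_x,s_w,s_v,N\ge0$,
\begin{multline*}
\beta\big(s_x+\lr^{-1}(c,N),N\big)\\
\le\bar\beta_x(s_x,N)+\bar\alpha_w(s_w)+\bar\alpha_v(s_v),
\end{multline*}
where
\begin{equation}\label{eq:c}
c=\rho_x(s_x,N)+\gamma_w(s_w)+\gamma_v(s_v).
\end{equation}
\end{assumption}

The error bounds are expressed through the $\K$ function
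\[
\kappa(r):=\alpha_1\big(2\lw^{-1}(r)\big)+\alpha_2\big(2\lv^{-1}(r)\big).
\]
Define $\beta_x\in\KL$ and $\alpha_w,\alpha_v\in\K$ by
\begin{equation}\label{eq:gains}
\begin{aligned}
\beta_x(s,N)&:=\bar\beta_x(s,N)+\kappa(3\rho_x(s,N)),\\
\alpha_w(s)&:=\bar\alpha_w(s)+\kappa(3\gamma_w(s)),\\
\alpha_v(s)&:=\bar\alpha_v(s)+\kappa(3\gamma_v(s)),
\end{aligned}
\end{equation}
and abbreviate the effect of the disturbances on $[k,t]$ as
\[
d_{k:t}:=\alpha_w(\|\bs{w}_{k:t-1}\|)+\alpha_v(\|\bs{v}_{k:t}\|).
\]
Enlarging the interval cannot decrease $d_{k:t}$.

\begin{thm}[RGAS of FIE, on any window]\label{thm:fie}
Let \eqref{eq:sys} be i-IOSS and let Assumptions \ref{A1} and \ref{A2} hold. Then every minimizer $(\hat{\bs{x}},\hat{\bs{w}},\hat{\bs{v}})$ of \eqref{eq:opt} satisfies
\begin{equation}\label{eq:window}
|x_t-\hat x_t|\le\beta_x(|x_k-\bar x_k|,N)+d_{k:t}.
\end{equation}
In particular, FIE is RGAS whenever its infima are attained.
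\end{thm}

\begin{IEEEproof}
Restrict all sequences to the window, and define $c$ by \eqref{eq:c} with $s_x=|x_k-\bar x_k|$, $s_w=\|\bs{w}\|$ and $s_v=\|\bs{v}\|$. By Assumption \ref{A1} the true trajectory costs at most $c$, and hence so does the minimizer. Applying the lower bound of that assumption to \emph{both} gives
\begin{gather*}
\|\bs{w}\|,\|\hat{\bs{w}}\|\le\lw^{-1}(c),\qquad
\|\bs{v}\|,\|\hat{\bs{v}}\|\le\lv^{-1}(c),\\
|\hat x_k-\bar x_k|\le\lr^{-1}(c,N).
\end{gather*}
Since $h(\bs{x})-h(\hat{\bs{x}})=\hat{\bs{v}}-\bs{v}$, the triangle inequality and \eqref{eq:ioss} yield
\[
|x_t-\hat x_t|\le\beta\big(s_x+\lr^{-1}(c,N),N\big)+\kappa(c).
\]
Assumption \ref{A2} bounds the first term. Because $c$ is at most three times its largest summand,
\[
\kappa(c)\le\kappa(3\rho_x(s_x,N))+\kappa(3\gamma_w(s_w))+\kappa(3\gamma_v(s_v)).
\]
The two bounds add up to \eqref{eq:window}.
\end{IEEEproof}

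\section{Robust Stability of MHE}

Successive windows are connected by the following condition from \cite{Hu}. It holds, for instance, if $\bar x_{t-T}=\hat x_{t-T}^\star$.

\begin{assumption}\label{A3}
For every $t>T$,
\[
|x_{t-T}-\bar x_{t-T}|\le|x_{t-T}-\hat x_{t-T}^\star|.
\]
\end{assumption}

\begin{thm}[RGAS of MHE]\label{thm:mhe}
Let \eqref{eq:sys} be i-IOSS, let Assumptions \ref{A1}--\ref{A3} hold, and let the infima of MHE be attained. Fix $\eta\in(0,1)$ and put
\begin{equation}\label{eq:sbar}
\bar s:=\beta_x(M_0,0)+\frac{\alpha_w(M_w)+\alpha_v(M_v)}{1-\eta}.
\end{equation}
Suppose that
\begin{equation}\label{eq:contr}
\beta_x(s,T_0)\le\eta s\quad\text{for all }s\in[0,\bar s].
\end{equation}
Then MHE is RGAS for every horizon $T\ge T_0$. Specifically, with $\varphi(t):=\min\{1,\eta^{t/T-1}\}$, for all $t\ge0$,
\begin{equation}\label{eq:main}
|x_t-\hat x_t^\star|\le B_t:=\varphi(t)\beta_x(|x_0-\bar x_0|,0)+\frac{d_{0:t}}{1-\eta}.
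\end{equation}
If moreover $w_t\to0$ and $v_t\to0$, then $|x_t-\hat x_t^\star|\to0$.
\end{thm}

\begin{IEEEproof}
(a) \emph{RGAS.} Put $e_t=|x_t-\hat x_t^\star|$. We prove $e_t\le B_t$ by strong induction, noting that $B_t\le\bar s$ for all $t$ by \eqref{eq:bounds} and \eqref{eq:sbar}.

If $t\le T$, then $\varphi(t)=1$ and the claim follows from \eqref{eq:window} with $k=0$. If $t>T$, then \eqref{eq:window} and Assumption \ref{A3} give $e_t\le\beta_x(e_{t-T},T_0)+d_{t-T:t}$. By induction $e_{t-T}\le B_{t-T}\le\bar s$, so \eqref{eq:contr} applies and
\begin{equation}\label{eq:step}
e_t\le\eta e_{t-T}+d_{t-T:t}\le\eta B_{t-T}+d_{0:t}\le B_t.
\end{equation}
The last inequality uses $\eta\varphi(t-T)\le\eta^{t/T-1}=\varphi(t)$, $d_{0:t-T}\le d_{0:t}$ and $\frac{\eta}{1-\eta}+1=\frac1{1-\eta}$. This proves \eqref{eq:main}, which is an RGAS bound because $(s,t)\mapsto\varphi(t)\beta_x(s,0)$ is in $\KL$.

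(b) \emph{Convergence.} By (a), $L:=\limsup_{t\to\infty}e_t\le\bar s$ is finite. If $w_t\to0$ and $v_t\to0$, then $d_{t-T:t}\to0$. The first inequality in \eqref{eq:step} then gives $L\le\eta L$, so $L=0$.
\end{IEEEproof}

\begin{rem}[Hu's statement]\label{rem:full}
Theorem 2 of \cite{Hu} asserts the same stability and convergence. Its Assumptions IV.2 and V.1 are our Assumptions \ref{A2} and \ref{A3}. Its Assumption IV.1 bounds two parts of the cost separately, and adding those bounds gives Assumption \ref{A1}. Its horizon condition is \eqref{eq:sbar}--\eqref{eq:contr} with \eqref{eq:gains} replaced by the functions \cite[(9)--(11)]{Hu}
\begin{align*}
\beta_x^{H}&=\bar\beta_x+\alpha_1\big(3\lw^{-1}(3\rho_x)\big)+\alpha_2\big(3\lv^{-1}(3\rho_x)\big),\\
\alpha_w^{H}&=\bar\alpha_w+\alpha_1\big(3s+3\lw^{-1}(3\gamma_w)\big)+\alpha_2\big(3\lv^{-1}(3\gamma_w)\big),\\
\alpha_v^{H}&=\bar\alpha_v+\alpha_1\big(3\lw^{-1}(3\gamma_v)\big)+\alpha_2\big(3s+3\lv^{-1}(3\gamma_v)\big),
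\end{align*}
where the arguments $(s,N)$ and $s$ are suppressed. These dominate \eqref{eq:gains} term by term, so the corresponding radius satisfies $\bar s^{H}\ge\bar s$. Hu's condition therefore gives $\beta_x(s,T_0)\le\beta_x^{H}(s,T_0)\le\eta s$ on $[0,\bar s]$. Thus his theorem follows from Theorem \ref{thm:mhe}, with the same $\eta$ and the same horizons.
\end{rem}

\section{An Example}

Under the hypotheses of Hu's theorem, FIE need not converge even though MHE does. Consider the scalar system
\[
x_{t+1}=w_t,\qquad y_t=x_t+v_t.
\]
It is i-IOSS with $\beta(s,N)=2^{-N}s$ and $\alpha_1(s)=\alpha_2(s)=s$. Constrain each variable to $[-2,2]$, use the priors $\bar x_k=\hat x_k^\star$ for $k\ge1$, and take
\[
V_N=4^{-N}|\chi_k-\bar x_k|^2+\|\bs{\omega}\|^2+\|\bs{\nu}\|^2+|\omega_{t-1}-\omega_k|^2,
\]
omitting the last term if $N=0$. Assumption \ref{A1} holds with $\lr=\rho_x=4^{-N}s^2$, $\lw=\lv=\gamma_v=s^2$ and $\gamma_w=5s^2$. Assumption \ref{A2} holds because its left side is
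\[
2^{-N}s_x+\sqrt c\le2^{1-N}s_x+\sqrt5\,s_w+s_v.
\]
Hence $\beta_x^{H}(s,N)=(2+6\sqrt3)2^{-N}s$, and Hu's horizon condition is met with $T_0=4$ and $\eta=0.8$.

Let $x_0=\bar x_0=0$ and $w_0=2$, and let all other disturbances be zero. MHE converges for every $T\ge4$ by Theorem \ref{thm:mhe}. In FIE at a time $t\ge2$, feasibility requires $\omega_0+\nu_1=2$, so
\begin{align*}
V_t&\ge\omega_0^2+\nu_1^2+(\omega_{t-1}-\omega_0)^2\\
&=2+2(\omega_0-1)^2+(\omega_{t-1}-\omega_0)^2.
\end{align*}
The value $2$ is attained by $\chi_0=0$ and $\omega_\tau\equiv1$. Every minimizer therefore has $\hat x_t=\omega_{t-1}=1$, whereas $x_t=0$.

A time-discounted error bound would force convergence, so this FIE satisfies none. Consequently \cite[Theorem 14]{KM} and \cite[Lemma 2]{Hu2} do not apply to it. The example also shows that the convergence of FIE, left unproved in \cite[Remark 4]{Hu}, is false under these hypotheses. See \cite[Remark 12]{KM} for a related discussion.

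\section{Discussion}

We compare the three steps of the proof with their predecessors.

\emph{The window bound.} Comparing the optimal cost with the true cost and then invoking i-IOSS goes back at least to \cite{RJ,HXY}. In \cite{HXY}, the lower cost bound is applied to the minimizer alone. Each disturbance channel is then split twice, first inside the inverse cost bound and then inside the i-IOSS gain, using six auxiliary functions in all. Theorem \ref{thm:fie} needs one function, $\kappa$, and one use of the standard splitting inequality. It also needs no termwise matching of the cost to the i-IOSS gains, which is what shortens this step in \cite{KM,Sch}. The general idea of bounding an error by the diameter of a set containing the truth is familiar from set-membership estimation \cite{MV}.

\emph{The passage to MHE.} In \cite[Lemma 6]{Hu}, one divides $t$ by $T$, substitutes the window bounds into one another while checking the contraction range, sums a geometric series, and inserts a separate bound for the initial segment. The proofs in \cite{Hu2,KM,Sch}, which aim at time-discounted bounds, also expand the chain of windows. Here \eqref{eq:step} replaces the expansion, and the factor multiplying the disturbance gains drops from Hu's $\frac{2-\eta}{1-\eta}$ to $\frac{1}{1-\eta}$. Verifying a proposed bound by induction is standard, and is done for MHE with a global contraction in \cite[Theorem 2]{Al}. The point here is that $B_t\le\bar s$, so the same induction handles a contraction on a bounded range.

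\emph{Convergence.} The restart argument of \cite{Hu} is replaced by $L\le\eta L$. This is the usual asymptotic-gain argument of small-gain theory \cite{Te}.

Since the proof never follows a chain of equally spaced times, it also allows the horizon to change online, a possibility raised in \cite[Section VII]{Hu}. Let $1\le T_0\le T$, and let the window at time $t$ have any length $N_t$ with
\[
\min\{t,T_0\}\le N_t\le\min\{t,T\}.
\]
Suppose that each prior used at a time $k\ge1$ satisfies $|x_k-\bar x_k|\le e_k$. If $N_t=t$, the base case of the induction applies. Otherwise $T_0\le N_t\le T$, so $\eta\varphi(t-N_t)\le\varphi(t)$ and \eqref{eq:step} holds with $t-N_t$ in place of $t-T$. Both \eqref{eq:main} and convergence follow as before.

\section{Conclusion}

Hu's theorem on the robust stability and convergence of MHE follows from one sublevel-set estimate, one induction and one upper limit. The argument keeps the general cost functions, the bounded contraction range and the horizon threshold of the original statement. It includes the underlying FIE theorem, gives smaller disturbance gains, and extends to bounded time-varying horizons.

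\end{document}
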